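# ANCHORED FORWARD STEPS FOR COMMON NULL POINTS OF MONOTONE MAPPINGS: A COUNTEREXAMPLE AND CONVERGENCE UNDER DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eslamian, Azarmi and Zamani Eskandani solved a split equality and common null point problem by anchored compositions of forward steps of inverse strongly monotone mappings. We study how far this hypothesis can be weakened. We construct two monotone Lipschitz mappings of the plane, smooth except at their only common null point, for which no choice of nonnegative step sizes and anchoring weights brings the iterates near the solution. In contrast, one explicit aperiodic choice of parameters gives strong convergence in Hilbert spaces whenever the monotone Lipschitz mappings are Gâteaux differentiable at one solution. Finally, no prescribed parameters with vanishing anchoring weights give a uniform rate for the residual of the last iterate, even for pairs of skew-symmetric $3\times3$ matrices of norm at most one.

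**Key Words and Phrases:** Common null point problem, split equality problem, monotone mapping, Halpern iteration, normal sequence.

**2020 Mathematics Subject Classification:** 47H05, 47H10, 47J25, 65J15.

## 1. Introduction

Given monotone mappings $F_1,\dots,F_m$ of a real Hilbert space $H$ into itself, the common null point problem asks for $x\in H$ with

$$F_1x=F_2x=\dots=F_mx=0.\tag{1.1}$$

Combining forward steps with Halpern's anchoring [11] at a point $\vartheta\in H$ gives the method

$$x_{n+1}=\beta_n\vartheta+(1-\beta_n)(I-\theta_n^{(m)}F_m)\circ\dots\circ(I-\theta_n^{(1)}F_1)x_n.\tag{1.2}$$

For $m=1$ this is the iterative regularization of Bakushinskii and Polyak [2] and Bruck [5]. With suitable parameters, it converges strongly for every monotone Lipschitz mapping that has a zero. Ryu, Yuan and Yin [14] obtained rates for this method, and Surina et al. [16] recently proved $\|F_1x_n\|=O(n^{-1/2})$.

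For $m\ge2$, the usual assumption for such methods is that the mappings are inverse strongly monotone (see, e.g., [1]). If (1.1) is solvable, this assumption makes every zero of $\sum F_i$ a solution. Monotonicity alone does not, as the pair $F_2=-F_1$ with $F_1\neq0$ skew-symmetric shows. Merely monotone systems are usually treated with resolvents or with the additional evaluation of the extragradient method [6, 12].

In [10], Eslamian, Azarmi and Zamani Eskandani considered a split version of (1.1). Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators, let $F_i,T_i:H_1\to H_1$ and $G_i,S_i:H_2\to H_2$, and put

$$\Omega=\{(x,y):\ F_ix=0,\ T_ix=x,\ G_iy=0,\ S_iy=y\ \ (1\le i\le m),\ \ Ax=By\}.\tag{1.3}$$

After constant factors are absorbed into the step sizes, their algorithm reads

$$\begin{cases}
z_n=x_n-\gamma_nA^*(Ax_n-By_n),\qquad t_n=z_n-\sum_{i=1}^m\alpha_n^{(i)}(z_n-T_iz_n),\\
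z_n'=y_n+\gamma_nB^*(Ax_n-By_n),\qquad s_n=z_n'-\sum_{i=1}^m\alpha_n^{(i)}(z_n'-S_iz_n'),\\
x_{n+1}=\beta_n\vartheta+(1-\beta_n)(I-\theta_n^{(m)}F_m)\circ\dots\circ(I-\theta_n^{(1)}F_1)t_n,\\
y_{n+1}=\beta_n\upsilon+(1-\beta_n)(I-\delta_n^{(m)}G_m)\circ\dots\circ(I-\delta_n^{(1)}G_1)s_n.
\end{cases}\tag{1.4}$$

Under conditions on the parameters, they proved strong convergence when $\Omega\ne\emptyset$, the $F_i,G_i$ are inverse strongly monotone, and the $T_i,S_i$ are quasi-nonexpansive with $I-T_i$ and $I-S_i$ demiclosed at zero. For $A=B=0$ and $T_i=I$, the first component of (1.4) is (1.2).

The case $m=1$ suggests that, with other parameters, (1.4) might handle all monotone Lipschitz mappings. Theorem 3.1 shows that it cannot. For two such mappings of the plane, every choice of nonnegative steps fails, even a choice made with full knowledge of the problem. The closest earlier example that we know is due to Chidume and Mutangadura [8]. It defeats the Mann iteration for one Lipschitz pseudocontraction, but anchoring repairs that failure [9].

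Our mappings are nondifferentiable only at the solution, and Theorem 3.2 shows that this singularity is essential. A single explicit choice of parameters makes (1.4) converge strongly whenever the monotone Lipschitz mappings are Gâteaux differentiable at one point of $\Omega$. The theorem also covers every problem treated in [10], although its parameters lie outside the ranges used there. The reason it holds is that, wherever the motion does not dissipate the distance to a solution, monotonicity forces it to follow a linear equation determined by the derivative at that solution. An ergodic argument then applies.

Theorem 3.3 shows that the rate known for $m=1$ has no counterpart for $m=2$, even for linear mappings, when the parameters are prescribed and $\beta_n\to0$.

## 2. Preliminaries and lemmas

All Hilbert spaces are real. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $P_C$ for the metric projection onto a nonempty closed convex set $C$. A mapping $F:H\to H$ is

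- monotone if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$;
- inverse strongly monotone if $\langle Fx-Fy,x-y\rangle\ge\kappa\|Fx-Fy\|^2$ for some $\kappa>0$ and all $x,y$;
- Gâteaux differentiable at $p$ if there is a bounded linear operator $J$ with $(F(p+tv)-Fp)/t\to Jv$ as $t\to0$, for every $v$;
- demiclosed at zero if $x_n\rightharpoonup x$ and $Fx_n\to0$ imply $Fx=0$.

A mapping $T$ with $Fix(T)\ne\emptyset$ is quasi-nonexpansive if $\|Tx-q\|\le\|x-q\|$ for all $x\in H$ and $q\in Fix(T)$. Equivalently,

$$\|x-Tx\|^2\le2\langle x-Tx,x-q\rangle.\tag{2.1}$$

The fixed point set of such a mapping is closed and convex, and so is the zero set of a continuous monotone mapping on $H$ (see [3]).

**Definition 2.1.** A monotone mapping $F:H\to H$ is *weakly linearizable at* $p$ if there is a bounded monotone linear operator $J$ such that, for every bounded sequence $\{x_n\}$,

$$\langle Fx_n-Fp,x_n-p\rangle\to0\quad\Longrightarrow\quad Fx_n-Fp+J^*(x_n-p)\rightharpoonup0.$$

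**Definition 2.2.** A sequence $\{\omega_k\}$ in $\{1,\dots,r\}$ is *normal* if, for every $\ell$, each word of length $\ell$ equals $(\omega_{k+1},\dots,\omega_{k+\ell})$ for a set of indices $k$ of density $r^{-\ell}$.

An explicit example is Champernowne's construction [7]: concatenate all finite words, ordered by length and then lexicographically.

**Lemma 2.3.** *A monotone mapping $F$ is weakly linearizable at $p$ in each of the following cases:*

(i) *$F$ is Gâteaux differentiable at $p$;*

(ii) *$F$ is inverse strongly monotone;*

(iii) *$F$ is the sum of two monotone mappings that are weakly linearizable at $p$.*

*Proof.* (i) We may assume that $p=0$ and $Fp=0$. The derivative $J$ is monotone. Let $\|x_n\|\le\rho$ and $\langle Fx_n,x_n\rangle\to0$. For $v\in H$ and $t>0$, the inequality $\langle Fx_n-F(tv),x_n-tv\rangle\ge0$ gives

$$\langle Fx_n+J^*x_n,v\rangle\le\frac{\langle Fx_n,x_n\rangle}{t}+\rho\Big\|\frac{F(tv)}{t}-Jv\Big\|+\langle F(tv),v\rangle.$$

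Letting $n\to\infty$ and then $t\to0$, we get $\limsup_n\langle Fx_n+J^*x_n,v\rangle\le0$. The same holds for $-v$, which proves (i).

In (ii), take $J=0$. In (iii), $\langle Fx_n-Fp,x_n-p\rangle$ is a sum of two nonnegative terms. Both tend to zero, so we may add the two linear operators. $\square$

The sequences in the next lemma are indexed by $k\ge2$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded sequence $\{v_k\}$ of vectors or scalars, put

$$\mathbb M(v_k)=\lim_{N\to\mathcal U}\frac1N\sum_{k=2}^Nv_k,$$

where the limit is taken in the weak topology. The mean $\mathbb M$ is linear and shift invariant, and it commutes with bounded linear operators.

We call a bounded sequence $\{v_k\}$ *negligible* if $\frac1N\sum_{k=2}^N|\langle v_k,v\rangle|\to0$ for every $v\in H$. Such a sequence has mean zero. Sums and shifts of negligible sequences are negligible. So is $\{R_kv_k\}$, if $\{v_k\}$ is negligible and the $R_k$ belong to a finite set of bounded linear operators. Let $\chi_j$ denote the indicator function of $\{j\}$.

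The following lemma is a deterministic relative of the random ergodic theorem for contractions (cf. [4]). Its proof uses the classical device of averaging over shifts.

**Lemma 2.4.** *Let $E_1,\dots,E_r$ be linear operators of norm at most one, and let $\{\omega_k\}$ be normal. Suppose that $\{W_k\}$ is bounded and that $\{W_k-E_{\omega_k}W_{k+1}\}$ is negligible. Then $w^*=\mathbb M(W_k)$ satisfies*

$$\mathbb M\big(\chi_j(\omega_k)W_{k+1}\big)=\frac{w^*}{r}\quad\text{and}\quad E_jw^*=w^*\qquad(1\le j\le r).$$

*Proof.* Fix $j$, and put $\xi=\chi_j-1/r$, $v=\mathbb M(\xi(\omega_k)W_{k+1})$ and $\rho=\sup_k\|W_k\|$. For a word $\sigma$ of length $\ell$, define

$$R(\sigma)=\frac1\ell\sum_{h=1}^{\ell}\xi(\sigma_h)E_{\sigma_{h+1}}\cdots E_{\sigma_\ell},$$

where an empty product is $I$. For $1\le h\le\ell$, telescoping shows that

$$W_{k+h+1}-E_{\omega_{k+h+1}}\cdots E_{\omega_{k+\ell}}W_{k+\ell+1}$$

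is negligible. By shift invariance, $v=\mathbb M\big(R(\omega_{k+1},\dots,\omega_{k+\ell})W_{k+\ell+1}\big)$. Normality now gives

$$\|v\|^2\le\rho\,\mathbb E\|R(\sigma)^*v\|,$$

where $\mathbb E$ is the average over all words of length $\ell$.

Put $X_h=\xi(\sigma_h)E_{\sigma_\ell}^*\cdots E_{\sigma_{h+1}}^*v$. For $h<h'$, the product $\langle X_h,X_{h'}\rangle$ depends on $\sigma_h$ only through the factor $\xi(\sigma_h)$, whose average is zero. Hence

$$\mathbb E\|R(\sigma)^*v\|^2=\frac1{\ell^2}\sum_{h=1}^\ell\mathbb E\|X_h\|^2\le\frac{\|v\|^2}{\ell}.$$

Thus $\|v\|\le\rho/\sqrt\ell$ for every $\ell$. So $v=0$, which is the first assertion.

It follows that $w^*=\mathbb M(E_{\omega_k}W_{k+1})=\frac1r\sum_jE_jw^*$. Since $\|E_jw^*\|\le\|w^*\|$, strict convexity of $H$ gives $E_jw^*=w^*$ for every $j$. $\square$

We now define the mappings of the counterexample. Let $d\ge2$ and let $e\in\mathbb R^d$ be a unit vector. Write $\hat x=x/\|x\|$, with $\hat0=0$, and put

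$$h_\lambda(x)=\|x\|-\lambda\langle e,x\rangle,\qquad h_\lambda^+=\max\{h_\lambda,0\}.$$

Fix a $C^\infty$ probability density $\eta$ supported in $[3/2,5/2]$. For $\|a-2e\|\le1/2$, define

$$\Phi_{a,\lambda}x=\langle a,x\rangle\hat x-\|x\|a+h_\lambda^+(x)(\hat x-\lambda e),\qquad\Phi_ax=\int\Phi_{a,\lambda}x\ \eta(\lambda)\,d\lambda.\tag{2.2}$$

**Lemma 2.5.** *The mapping $\Phi_a$ is monotone, Lipschitz continuous, positively homogeneous, and $C^\infty$ outside the origin. Moreover, $0\in\Phi_a^{-1}(0)\subset\mathbb Ra$.*

*Proof.* Let $\lambda\in[3/2,5/2]$. The coefficient of $\hat x$ in $\Phi_{a,\lambda}x$ is

$$\langle a,x\rangle+h_\lambda^+(x)\ge\langle a-\lambda e,x\rangle+\|x\|\ge0,$$

because $\|a-\lambda e\|\le1$. Using $\langle\hat x,x-y\rangle\ge\|x\|-\|y\|$, we obtain

$$\langle\Phi_{a,\lambda}x,x-y\rangle\ge\|x\|\langle a,y\rangle-\|y\|\langle a,x\rangle+h_\lambda^+(x)\big(h_\lambda(x)-h_\lambda(y)\big).$$

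Interchanging $x$ and $y$ and adding gives

$$\langle\Phi_{a,\lambda}x-\Phi_{a,\lambda}y,x-y\rangle\ge\big(h_\lambda^+(x)-h_\lambda^+(y)\big)\big(h_\lambda(x)-h_\lambda(y)\big)\ge0.$$

So $\Phi_a$ is monotone. Positive homogeneity is clear.

We have $h_\lambda^+(x)=\|x\|(1-\lambda t)^+$ with $t=\langle e,\hat x\rangle$. For $j=0,1$, the function $t\mapsto\int(1-\lambda t)^+\lambda^j\eta(\lambda)\,d\lambda$ is affine for $t<2/5$ and equals $\int_0^{1/t}(1-\lambda t)\lambda^j\eta(\lambda)\,d\lambda$ for $t>0$. It is therefore smooth, and $\Phi_a$ is smooth outside the origin. The derivative of $\Phi_a$ is homogeneous of degree zero, hence bounded. Since $\Phi_a$ is continuous at $0$, it is Lipschitz continuous.

Finally, $\langle\Phi_ax,x\rangle=\int h_\lambda^+(x)^2\eta(\lambda)\,d\lambda$. If $\Phi_ax=0$, this integral vanishes, and (2.2) reduces to $\langle a,x\rangle\hat x=\|x\|a$. Thus $x\in\mathbb Ra$. $\square$

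## 3. Main results

We begin with the counterexample. It allows all nonnegative parameters, including zero. It therefore covers adaptive and random step size rules, and every order of the two mappings.

**Theorem 3.1.** *Let $0<c<1$ and let $e\in\mathbb R^2$ be a unit vector. There are monotone Lipschitz mappings $F_1,F_2:\mathbb R^2\to\mathbb R^2$ with the following properties:*

(i) *they are $C^\infty$ outside the origin, and $F_1^{-1}(0)\cap F_2^{-1}(0)=\{0\}$;*

(ii) *for all $\theta_n^{(1)},\theta_n^{(2)}\ge0$ and $\beta_n\in[0,1]$, the sequence (1.2) with $x_0=\vartheta=e$ satisfies $\|x_n\|\ge c$ for every $n$.*

*In $\mathbb R^3$ the same holds with $F_2$ linear.*

*Proof.* We may assume $c\ge3/4$. Put

$$K=\{b:\langle b,e\rangle\ge c\|b\|\},\qquad V(x)=\|P_Kx\|.$$

The set $K$ is a closed convex cone. Since $c>1/\sqrt2$, any two of its elements have a nonnegative inner product.

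Take a unit vector $f\perp e$ and a number $\tau\in(0,1/2]$ so small that $2e\pm\tau f\in K$. Define

$$F_1=\Phi_{2e+\tau f},\qquad F_2=\Phi_{2e-\tau f}.$$

Lemma 2.5 gives all the assertions except (ii).

Suppose that $V(x)>0$, and put $b=P_Kx$. For $a=2e\pm\tau f$, the properties of the projection onto a cone give

$$\langle b,x\rangle=\|b\|^2,\qquad\|b\|\le\|x\|,\qquad\langle a,x\rangle\le\langle a,b\rangle.$$

We also have $\langle a,b\rangle\ge0$. Hence, for $\lambda\in[3/2,5/2]$,

$$\langle\Phi_{a,\lambda}x,b\rangle\le\langle a,b\rangle\Big(\frac{\|b\|^2}{\|x\|}-\|x\|\Big)+h_\lambda^+(x)(1-\lambda c)\|b\|\le0.$$

Integrating in $\lambda$, we get

$$\langle F_ix,b\rangle\le0\qquad(i=1,2).\tag{3.1}$$

Since $\hat b$ is a unit vector of $K$, we have $V(y)\ge\langle P_Ky,\hat b\rangle\ge\langle y,\hat b\rangle$ for every $y$. Consequently, for all $\theta\ge0$ and $\beta\in[0,1]$,

$$V(x-\theta F_ix)\ge V(x),\qquad V\big(\beta e+(1-\beta)x\big)\ge\beta c+(1-\beta)V(x).$$

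So the set $\{V\ge c\}$ is invariant under all forward steps and all anchoring steps. It contains $e$, and therefore $\|x_n\|\ge V(x_n)\ge c$ for every $n$.

In $\mathbb R^3$, keep $F_1=\Phi_{2e+\tau f}$ and take $F_2x=e\times x$, whose zero set is $\mathbb Re$. By the symmetry of $K$ about this axis, $P_Kx\in\operatorname{span}\{e,x\}$. Thus (3.1) holds for $F_2$ with equality, and the same argument applies. $\square$

Next we describe the parameters of the convergence theorem. Put $r=3m+1$, and let $\{\omega_k\}_{k\ge2}$ be a sequence in $\{1,\dots,r\}$. Divide the nonnegative integers into consecutive blocks $I_2,I_3,\dots$, where $I_k$ has $k^2$ elements. For $n\in I_k$ and $1\le i\le m$, set

$$\begin{aligned}
&\beta_n=\frac1{k^3},&&\theta_n^{(i)}=\delta_n^{(i)}=\frac{\chi_i(\omega_k)+\sqrt2\,\chi_{m+i}(\omega_k)}{k^2},\\
&\gamma_n=\frac{\chi_r(\omega_k)}{k^2},&&\alpha_n^{(i)}=\frac{\chi_{2m+i}(\omega_k)}{k^2}.
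\end{aligned}\tag{3.2}$$

These parameters involve no operator norms and no Lipschitz constants.

**Theorem 3.2.** *Let $H_1,H_2,H_3$ be Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. Suppose that the following conditions hold:*

(i) *the mappings $F_i:H_1\to H_1$ and $G_i:H_2\to H_2$, $1\le i\le m$, are monotone and Lipschitz continuous;*

(ii) *the mappings $T_i:H_1\to H_1$ and $S_i:H_2\to H_2$ are quasi-nonexpansive, and $I-T_i$ and $I-S_i$ are demiclosed at zero;*

(iii) *there is $(\bar x,\bar y)\in\Omega$ such that every $F_i$ is weakly linearizable at $\bar x$ and every $G_i$ is weakly linearizable at $\bar y$.*

*Let $\{\omega_k\}$ be normal. Then, for all starting points and anchors, the sequence $\{(x_n,y_n)\}$ generated by (1.4) and (3.2) converges strongly to $P_\Omega(\vartheta,\upsilon)$.*

By Lemma 2.3, condition (iii) allows each mapping to be Gâteaux differentiable at the point in question, or inverse strongly monotone, or a sum of monotone mappings of these two kinds.

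*Proof.* Put $H=H_1\times H_2$, $w_n=(x_n,y_n)$ and $u=(\vartheta,\upsilon)$. For $1\le i\le m$, define

$$\Psi_i(x,y)=(F_ix,G_iy),\qquad\Psi_{m+i}=\sqrt2\,\Psi_i,\qquad\Psi_{2m+i}(x,y)=(x-T_ix,\ y-S_iy).$$

Define also

$$\Psi_r(x,y)=\big(A^*(Ax-By),\,-B^*(Ax-By)\big).$$

The operator $\Psi_r$ is self-adjoint and positive semidefinite, with null space $\{Ax=By\}$. Thus $\Omega=\bigcap_j\Psi_j^{-1}(0)$, and this set is closed and convex. The algorithm becomes

$$w_{n+1}=k^{-3}u+(1-k^{-3})\big(w_n-k^{-2}\Psi_{\omega_k}w_n\big),\qquad n\in I_k.\tag{3.3}$$

By (i) and (2.1), there is $L>0$ such that, for all $j$,

$$\langle\Psi_jw,w-q\rangle\ge0,\qquad\|\Psi_jw\|\le L\|w-q\|\qquad(w\in H,\ q\in\Omega).\tag{3.4}$$

We translate the coordinates in (3.3) so that the point $(\bar x,\bar y)$ becomes $0$. There are then bounded monotone linear operators $J_j$ such that, for every bounded sequence $\{v_l\}$,

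$$\langle\Psi_jv_l,v_l\rangle\to0\quad\Longrightarrow\quad\Psi_jv_l+J_j^*v_l\rightharpoonup0.\tag{3.5}$$

For $j\le m$, this follows by applying (iii) to the two components. We take $J_{m+i}=\sqrt2J_i$. For $j>2m$ we take $J_j=0$, which is possible because $\|\Psi_jw\|^2\le C\langle\Psi_jw,w\rangle$ for some constant $C$.

**Step 1. An energy inequality.** Let $q\in\Omega$. For $n\in I_k$ and $k\ge2L^2$, (3.3) and (3.4) give

$$\begin{aligned}
\|w_{n+1}-q\|^2&\le k^{-3}\|u-q\|^2+(1-k^{-3})(1+L^2k^{-4})\|w_n-q\|^2\\
&\le k^{-3}\|u-q\|^2+(1-\tfrac12k^{-3})\|w_n-q\|^2.
\end{aligned}$$

Hence $\{w_n\}$ lies in a closed ball $\mathbb B$. Uniformly for $n\in I_k$, we then have

$$w_{n+1}=w_n-k^{-2}\Psi_{\omega_k}w_n+O(k^{-3}).\tag{3.6}$$

Expanding the square in (3.3) gives

$$\begin{aligned}
\|w_{n+1}-q\|^2={}&\|w_n-q\|^2-2k^{-2}\langle\Psi_{\omega_k}w_n,w_n-q\rangle\\
&+2k^{-3}\big(\langle u-q,w_n-q\rangle-\|w_n-q\|^2\big)+O(k^{-4}).
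\end{aligned}\tag{3.7}$$

Let $n_k=\min I_k$, and write $[\,\cdot\,]_k$ for the average over $n\in I_k$. Put

$$W_k=w_{n_k},\qquad\overline W_k=[w_n]_k,\qquad\Gamma_k=\|W_k-q\|^2,\qquad D_k(q)=[\langle\Psi_{\omega_k}w_n,w_n-q\rangle]_k.$$

By (3.7), one iteration increases $\|w_n-q\|^2$ by at most $O(k^{-3})$. Therefore

$$\Gamma_{k+1}-O(1/k)\le\|w_n-q\|^2\le\Gamma_k+O(1/k),\qquad n\in I_k.\tag{3.8}$$

Sum (3.7) over $I_k$, use the left inequality of (3.8), and multiply by $k$. This gives

$$(k+2)\Gamma_{k+1}+2kD_k(q)\le k\Gamma_k+2\langle u-q,\overline W_k-q\rangle+O(1/k).$$

Summing over $k$, we obtain

$$(N+1)\Gamma_{N+1}+2\sum_{k=2}^NkD_k(q)\le2\sum_{k=2}^N\langle u-q,\overline W_k-q\rangle+O(\log N).\tag{3.9}$$

In particular, $\sum_{k\le N}kD_k(0)=O(N)$. The numbers $D_k(0)$ are nonnegative and bounded, so splitting the sum at $\sqrt N$ yields

$$\frac1N\sum_{k=2}^ND_k(0)\to0.\tag{3.10}$$

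We record a consequence. Fix $j$, and let $g:\mathbb B\to[0,\infty)$ be a bounded function such that $g(v_l)\to0$ whenever $v_l\in\mathbb B$ and $\langle\Psi_jv_l,v_l\rangle\to0$. For every $\varepsilon>0$ there is then a constant $C_\varepsilon$ with $g(w)\le\varepsilon+C_\varepsilon\langle\Psi_jw,w\rangle$ on $\mathbb B$. By (3.10),

$$\frac1N\sum_{k=2}^N\chi_j(\omega_k)\,[g(w_n)]_k\to0.\tag{3.11}$$

**Step 2. A backward linear recursion.** Put

$$E_j=\exp(-J_j^*),\qquad Q_j=\int_0^1\exp(-sJ_j^*)\,ds.$$

Since $J_j^*$ is monotone, $\|E_j\|\le1$. We claim that

$$\{W_k-E_{\omega_k}W_{k+1}\}\quad\text{and}\quad\{\overline W_k-Q_{\omega_k}W_{k+1}\}\quad\text{are negligible.}\tag{3.12}$$

Fix $v\in H$ and define

$$g_j(w)=\max_{0\le s\le1}\big|\langle\Psi_jw+J_j^*w,\ \exp(-sJ_j)v\rangle\big|.$$

A weakly null sequence converges to zero uniformly on each compact set of test vectors. So (3.5) shows that (3.11) applies to $g_j$.

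Let $n\in I_k$ and $j=\omega_k$. For $n\le l\le n_{k+1}$, put $v_l=\exp(-(l-n)k^{-2}J_j)v$. Then $v_{l+1}=v_l-k^{-2}J_jv_l+O(k^{-4})$ for $l<n_{k+1}$. Together with (3.6), this gives

$$\langle w_{l+1},v_{l+1}\rangle-\langle w_l,v_l\rangle=-k^{-2}\langle\Psi_jw_l+J_j^*w_l,v_l\rangle+O(k^{-3}).$$

Summing over $n\le l<n_{k+1}$, we get

$$\big|\big\langle w_n-\exp\big(-(n_{k+1}-n)k^{-2}J_j^*\big)W_{k+1},\,v\big\rangle\big|\le\frac1{k^2}\sum_{l\in I_k}g_j(w_l)+O(1/k).$$

The right side is independent of $n\in I_k$, and its Cesàro means in $k$ tend to zero by (3.11). Taking $n=n_k$ proves the first part of (3.12). Averaging over $n\in I_k$ proves the second part, because the resulting Riemann sum differs from $Q_j$ by $O(k^{-2})$ in norm.

**Step 3. The means of the blocks.** Fix any free ultrafilter $\mathcal U$, and put $w^*=\mathbb M(W_k)$. By (3.12) and Lemma 2.4, $E_jw^*=w^*$ for every $j$.

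For $i\le m$, the set $\{s\in\mathbb R:\exp(-sJ_i^*)w^*=w^*\}$ is a closed subgroup of $\mathbb R$. It contains $1$ and $\sqrt2$, so it equals $\mathbb R$. Hence $Q_jw^*=w^*$ for $j\le2m$. The same holds for $j>2m$, where $Q_j=I$. Using (3.12) and Lemma 2.4 once more, we find that for every $j$,

$$\mathbb M\big(\chi_j(\omega_k)W_k\big)=\mathbb M\big(\chi_j(\omega_k)W_{k+1}\big)=\mathbb M\big(\chi_j(\omega_k)\overline W_k\big)=\frac{w^*}{r}.\tag{3.13}$$

In particular, $\mathbb M(\overline W_k)=w^*$.

**Step 4. The point $w^*$ belongs to $\Omega$.** We show that $\Psi_jw^*=0$ for each $j$.

*Case A. $j\le2m$ or $j=r$.* Here $\Psi_j$ is monotone and continuous. For every $v\in H$,

$$0\le\langle\Psi_jw_n,w_n\rangle-\langle\Psi_jw_n,v\rangle-\langle\Psi_jv,w_n-v\rangle.$$

Average this inequality over a block with $\omega_k=j$. By (3.6),

$$0\le D_k(0)-\langle W_k-W_{k+1},v\rangle-\langle\Psi_jv,\overline W_k-v\rangle+O(1/k).$$

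Multiply by $\chi_j(\omega_k)$ and apply $\mathbb M$. From (3.10), (3.13) and $\mathbb M(\chi_j(\omega_k))=1/r$, we get $\langle\Psi_jv,v-w^*\rangle\ge0$. As in Minty's argument, we take $v=w^*-t\Psi_jw^*$, divide by $t$ and let $t\downarrow0$. This gives $\Psi_jw^*=0$.

*Case B. $2m<j\le3m$.* Let $w'$ be the projection of $w^*$ onto $\Psi_j^{-1}(0)$, and put

$$g(w)=\max\{\langle w-w',w^*-w'\rangle,0\}.$$

Suppose that $v_l\in\mathbb B$ and $\langle\Psi_jv_l,v_l\rangle\to0$. Then $\Psi_jv_l\to0$ by (2.1). By (ii), all weak cluster points of $\{v_l\}$ lie in $\Psi_j^{-1}(0)$, so $g(v_l)\to0$. Now (3.11) and (3.13) give

$$\frac1r\|w^*-w'\|^2=\mathbb M\big(\chi_j(\omega_k)\langle\overline W_k-w',w^*-w'\rangle\big)\le0.$$

Thus $\Psi_jw^*=0$ in this case too.

**Step 5. Strong convergence.** Take $q=P_\Omega u$ in (3.9), divide by $N$, and pass to the limit along $\mathcal U$. Since $w^*\in\Omega$,

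$$\lim_{N\to\mathcal U}\Gamma_{N+1}\le2\langle u-q,w^*-q\rangle\le0.$$

This holds for every free ultrafilter, so $\Gamma_N\to0$. By (3.8), $w_n\to P_\Omega u$. $\square$

Our last theorem shows that this convergence cannot be uniform, and that other parameters do not help. Let $e,f\in\mathbb R^3$ be orthonormal, and put

$$F_1x=e\times x,\qquad F_2^\tau x=\tau f\times x\qquad(0<\tau\le1).\tag{3.14}$$

These operators are skew-symmetric and have norm at most one. Their only common null point is $0$.

**Theorem 3.3.** *Fix real sequences $\{\theta_n^{(1)}\}$, $\{\theta_n^{(2)}\}$ and a sequence $\{\beta_n\}\subset[0,1]$ with $\beta_n\to0$. Let $\{x_n(\tau)\}$ be generated by (1.2) for the pair (3.14), with $x_0=\vartheta=e$. Then at least one of the following holds:*

(i) $\liminf_n\|x_n(\tau)\|\ge1/\sqrt2$ *for all sufficiently small $\tau>0$;*

(ii) $\limsup_n\ \sup_{0<\tau\le1}\|F_1x_n(\tau)\|\ge1/2$.

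*In either case, $\sup_{0<\tau\le1}\big(\|F_1x_n(\tau)\|+\|F_2^\tau x_n(\tau)\|\big)$ does not tend to zero.*

*Proof.* Put $v_n(\tau)=(I-\theta_n^{(2)}F_2^\tau)(I-\theta_n^{(1)}F_1)x_n(\tau)$. Both $x_n$ and $v_n$ are polynomials in $\tau$, and both equal $e$ at $\tau=0$. Skew-symmetry gives $\|v_n\|\ge\|x_n\|$.

Suppose that (ii) fails. Since $F_1x_{n+1}=(1-\beta_n)F_1v_n$ and $\beta_n\to0$, there is $n_0$ such that

$$\|e\times v_n(\tau)\|\le\tfrac12\qquad(n\ge n_0,\ 0\le\tau\le1).$$

Choose $\tau_0\in(0,1]$ such that $\|x_{n_0}\|\ge1/\sqrt2$ on $[0,\tau_0]$. Assume inductively that $\|x_n\|\ge1/\sqrt2$ on this interval, for some $n\ge n_0$. Then $\|v_n\|^2\ge1/2$, and hence

$$\langle v_n,e\rangle^2\ge\|v_n\|^2-\tfrac14\ge\tfrac12\|v_n\|^2>0.$$

The function $\langle v_n,e\rangle$ is continuous in $\tau$ and positive at $0$. So $\langle\hat v_n,e\rangle\ge1/\sqrt2$ on $[0,\tau_0]$. Therefore

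$$\|x_{n+1}\|\ge\langle x_{n+1},\hat v_n\rangle=\beta_n\langle e,\hat v_n\rangle+(1-\beta_n)\|v_n\|\ge1/\sqrt2.$$

This proves (i). The last assertion is immediate in case (ii). In case (i), it follows from $\|F_1x\|^2+\|F_2^\tau x\|^2\ge\tau^2\|x\|^2$. $\square$

**Remark 3.4.** Theorems 3.1 and 3.3 concern iterations of the form (1.2). They do not apply to extragradient or resolvent methods. Theorem 3.1 also leaves out negative steps, which Shugart and Altschuler [15] use for a single saddle function. We do not claim that weak linearizability is necessary for convergence on an individual problem.

## 4. Corollaries

In Corollaries 4.1–4.3, "the algorithm" means (1.2) with the parameters (3.2) for a fixed normal sequence. Theorem 3.2 applies to it with $H_2=H_3=\{0\}$ and $T_i=I$.

First, the failure in Theorem 3.1 can occur only for a null set of solutions.

**Corollary 4.1.** *Let $F_1,\dots,F_m:\mathbb R^d\to\mathbb R^d$ be monotone and Lipschitz continuous. For Lebesgue almost every $p\in\mathbb R^d$ the following holds. For all $x_0$ and $\vartheta$, the algorithm applied to the mappings $F_i-F_ip$ converges to the solution of $F_ix=F_ip$, $1\le i\le m$, that is nearest to $\vartheta$.*

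*Proof.* By Rademacher's theorem, all the $F_i$ are differentiable at almost every $p$. Apply Lemma 2.3(i) and Theorem 3.2. $\square$

Convex functionals were treated in [10, Theorem 4.2]. We can now treat saddle functions. If $f$ is differentiable and convex-concave on a product of Hilbert spaces, then $(\nabla_1f,-\nabla_2f)$ is monotone, and its zeros are the saddle points of $f$ (see [13]). This gives the following result.

**Corollary 4.2.** *Let $f_1,\dots,f_m$ be convex-concave functions with Lipschitz gradients. Suppose that they have a common saddle point at which every $\nabla f_i$ is Gâteaux differentiable. Then the algorithm with $F_i=(\nabla_1f_i,-\nabla_2f_i)$ converges strongly to the common saddle point nearest to $\vartheta$.*

Strict pseudocontractions were treated in [10, Theorem 4.3]. A mapping $U$ is pseudocontractive if $I-U$ is monotone. Theorems 3.2 and 3.1 therefore describe what happens when strictness is dropped.

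**Corollary 4.3.** *Let $U_1,\dots,U_m:H\to H$ be Lipschitz pseudocontractions that are Gâteaux differentiable at a common fixed point. Then the algorithm with $F_i=I-U_i$ converges strongly to the common fixed point nearest to $\vartheta$. Without differentiability, there is an instance with $m=2$, $H=\mathbb R^2$ and a unique common fixed point on which (1.2) fails to converge to that point for all $\theta_n^{(i)}\ge0$ and $\beta_n\in[0,1]$.*

For smooth nonlinear mappings, even the best iterate has no rate that depends only on the Lipschitz constant and the initial distance to a solution.

**Corollary 4.4.** *There are $L,c_0>0$ with the following property. For all prescribed $\theta_n^{(i)}\ge0$ and $\beta_n\in[0,1]$, and for every $N$, there are monotone $L$-Lipschitz mappings $F_1,F_2\in C^\infty(\mathbb R^2,\mathbb R^2)$ that vanish at $0$, such that (1.2) with $x_0=\vartheta=(1,0)$ satisfies*

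$$\|F_1x_n\|+\|F_2x_n\|\ge c_0\qquad(0\le n\le N).$$

*Proof.* Take the pair constructed in Theorem 3.1 for $c=3/4$, and let $L$ be a common Lipschitz constant. By homogeneity and compactness, there is $c_0>0$ such that $\|F_1x\|+\|F_2x\|\ge2c_0$ whenever $\|x\|\ge3/4$.

Convolve each $F_i$ with a nonnegative mollifier of radius $\varepsilon$, and subtract the value of the result at $0$. The new mappings are smooth, monotone and $L$-Lipschitz, and they converge uniformly to $F_i$ as $\varepsilon\to0$. The iterates $x_0,\dots,x_N$ and their residuals converge as well. So every sufficiently small $\varepsilon$ gives the required pair. $\square$

## 5. Examples

We close with two linear examples that explain the form of (3.2). The first shows why we did not keep the self-adaptive step $\gamma_n$ of [10].

**Example 5.1.** Let $m=1$, $H_1=\mathbb R^2$ and $H_2=H_3=\mathbb R$. Take $T_1=I$, $S_1=I$, $G_1=0$, $B=0$ and

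$$A(\xi_1,\xi_2)=\xi_2,\qquad F_1(\xi_1,\xi_2)=(-\xi_2,\xi_1).$$

Then $\Omega=\{0\}\times\mathbb R$. The rule of [10] allows $\gamma_n\in(\epsilon,2-\epsilon)$, and we take $\gamma_n=1$. With $x_0=\vartheta=(1,0)$, induction gives $z_n=(1,0)$ and

$$x_{n+1}=\big(1,\ -(1-\beta_n)\theta_n^{(1)}\big).$$

So $\|x_n\|\ge1$ for all choices of $\theta_n^{(1)}$ and $\beta_n$. With (3.2) and a normal sequence, Theorem 3.2 gives $x_n\to0$.

The second example shows that no periodic sequence can replace the normal one.

**Example 5.2.** Let $m=2$, and use (1.2) and (3.2) with a periodic sequence $\{\omega_k\}$. The sum of $\theta_n^{(j)}$ over $I_k$ depends only on $\omega_k$. Let $\sigma_j$ be the sum of $\theta_n^{(j)}$ over the blocks of one period. Choose real numbers $c_1,c_2$, not both zero, with $c_1\sigma_1+c_2\sigma_2=0$. Then the numbers

$$\psi_n=\sum_{l<n}\big(c_1\theta_l^{(1)}+c_2\theta_l^{(2)}\big)$$

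are bounded. After scaling $c_1$ and $c_2$, we may assume $|\psi_n|\le1$.

Identify $\mathbb R^2$ with $\mathbb C$, and take $F_jx=\mathrm ic_jx$ and $\vartheta=1$. The only common null point is $0$. Step 1 of the proof of Theorem 3.2 does not use normality, so $\{x_n\}$ is bounded.

Put $g_n=\operatorname{Re}(\exp(\mathrm i\psi_n)x_n)$. Since $\exp(\mathrm it)(1-\mathrm it)=1+O(t^2)$, we have for $n\in I_k$

$$g_{n+1}=(1-\beta_n)g_n+\beta_n\cos\psi_{n+1}+O(k^{-4}).$$

The error term is $o(\beta_n)$, and $\sum_n\beta_n=\sum_{k\ge2}1/k=\infty$. Hence $\liminf_n\|x_n\|\ge\cos1>1/2$.
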